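# Switching among Temporally Abstract Actions with Inexact Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The interruption theorem says that an agent cannot lose by abandoning an option whenever choosing afresh has the higher value. It requires exact values. With errors of size $\varepsilon$ over an effective horizon $H$, the same greedy rule can lose an amount of order $\varepsilon H$. We give a randomized interruption rule, with one number of memory and no re-planning, that loses at most $3\varepsilon\sqrt H$. It assumes bounded rewards and estimates, and one-step Bellman residuals that can be computed along the trajectory. Here $\varepsilon$ is the root-mean-square error on that trajectory, and the rule does not need to know it. The rule keeps the greedy rule's bound on mean-square regret up to a factor $3/2$, and with exact values it is the original rule. If the errors are uniformly at most $\varepsilon$ and residuals are computed on only a fraction $q/H$ of the steps, the loss is $O(\varepsilon H/\sqrt q)$. For large $H$ and every $1\le q\le H$, this is optimal up to a constant among rules that are not told $\varepsilon$ and have total regret $O(\varepsilon H)$.

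---

An agent that has planned with a set of controllers can improve its plan cheaply by asking, at every step, whether the running controller is still worth following. In large problems this question is answered with estimated values, and asking it often becomes dangerous. Each false alarm may cost little, but there can be one at every step. The agent needs a way to take the good switches without paying for a long run of bad ones, usually without knowing how accurate its estimates are.

Sutton, Singh, Precup and Ravindran (1999), extending work by Kaelbling (1993), proved that interruption with exact values never hurts. Later work has iterated their rule (Mann, Mankowitz & Mannor, 2014), enlarged the set of behaviors to switch among (Barreto et al., 2017; Thakoor et al., 2022), and carried the result to deeper hierarchies (Liu & Jing, 2026). With inexact values, the standard guarantees for greedy switching charge the error once per step (e.g., Bertsekas & Tsitsiklis, 1996; Barreto et al., 2017; see Hussing et al., 2024, for mean-square errors). Requiring a margin before switching (e.g., Harb et al., 2018) removes the loss if a uniform error bound is known, but we will see that it fails under a mean-square bound. In this paper we show that the loss can be held to the *root of the sum of the squares* of the errors, as if they were independent noise, even when they are chosen adversarially. Sections 1–3 fix the setting. Section 4 contains the main theorem, Section 5 a matching lower bound, and Section 6 an example.

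## 1 Markov Decision Framework

We consider a Markov decision process (MDP) with countable state and action sets, bounded rewards, and discount rate $\gamma\in(0,1]$. Action $a_t$ in state $s_t$ produces reward $r_{t+1}$ and state $s_{t+1}$. An episode may end, after which all rewards and values are zero.

We assume a finite *effective horizon* $H$: for every start state and every way of acting, $E\{\sum_{t<T}\gamma^t\}\le H$, where $T\le\infty$ is the length of the episode. One may take $H=1/(1-\gamma)$ if $\gamma<1$, or any bound on the length of an episode.[1]

We write $x^+=\max(x,0)$. For a random sequence $f_t$ that vanishes after the episode ends, we write

$$\|f\|^2=E\Big\{\sum_{t\ge0}\gamma^t f_t^2\Big\}.$$

Thus $\|f\|\le\varepsilon\sqrt H$ if $|f_t|\le\varepsilon$ throughout. By the Cauchy–Schwarz inequality, $E\{\sum_t\gamma^t|f_t|\}\le\sqrt H\,\|f\|$.

## 2 Options and Interruption

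An *option* $o=\langle\mathcal I,\pi,\beta\rangle$ can be started in the states of $\mathcal I$, acts according to $\pi$, and terminates with probability $\beta$. Both $\pi$ and $\beta$ may depend on the history $h$ since the option began. A Markov *policy over options* $\mu$ draws a new option from $\mu(s,\cdot)$ whenever one terminates in $s$. Let $Q^\mu(h,o)$ be the expected discounted return from continuing $o$ after history $h$ and following $\mu$ thereafter. Then $V^\mu(s)=\sum_o\mu(s,o)Q^\mu(s,o)$.

Suppose the agent reaches $s_t$ while running option $o_t$ with history $h_t$. It may form a *proposal* $\nu_t$, which is a distribution over the options available in $s_t$, chosen in any way from what it has seen. In the original interruption theorem the proposal is $\mu(s_t,\cdot)$. The agent then makes one of two choices:

- It leaves $\mu$ alone ($i_t=0$), so that $o_t$ terminates or continues as usual.
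- It interrupts ($i_t=1$) and starts an option drawn from $\nu_t$.

If $\mu$ is followed afterwards, these choices have the values

$$U_t^0=\beta(h_t)V^\mu(s_t)+(1-\beta(h_t))Q^\mu(h_t,o_t),\qquad U_t^1=\sum_o\nu_t(o)Q^\mu(s_t,o).$$

At time $0$ no option is running, and $U_0^0=V^\mu(s_0)$. If no proposal is made, we set $i_t=0$ and $U_t^1=U_t^0$. The *advantage* of interrupting is $A_t=U_t^1-U_t^0$.

Let $\mathcal F_t$ denote everything that has happened up to and including the proposal at time $t$. The Bellman equation for $\mu$ says that

$$U_t^{i_t}=E\{r_{t+1}+\gamma U_{t+1}^0\mid\mathcal F_t,i_t\}.\tag{1}$$

Let $\mu'$ be any way of interrupting, started in $s$. Multiplying (1) by $\gamma^t$, taking expectations and summing gives the usual performance-difference identity (cf. Kakade & Langford, 2002):

$$V^{\mu'}(s)-V^\mu(s)=E\Big\{\sum_t\gamma^t i_tA_t\Big\}.\tag{2}$$

The remainder of the telescoping sum vanishes because values are bounded and $H$ is finite.

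## 3 Estimated Values

Now suppose the agent has only a bounded estimate $\hat Q$ of $Q^\mu$. Using $\hat Q$ in place of $Q^\mu$ above, including in the formula for $V^\mu$, gives estimates $\hat U_t^0$ and $\hat U_t^1$. Define the errors and the *apparent gain* by

$$e_t^i=\hat U_t^i-U_t^i,\qquad e_t=\max(|e_t^0|,|e_t^1|),\qquad \alpha_t=(\hat U_t^1-\hat U_t^0)^+ .$$

We call $\|e\|/\sqrt H$ the root-mean-square error. It is always measured on the trajectories of the rule under discussion.

We judge a rule in two ways. Its *loss* is $V^\mu(s)-V^{\mu'}(s)$. Its *regret* at step $t$ is

$$g_t=A_t^+-i_tA_t\ \ge 0,$$

the amount by which its choice falls short of the better one. Its *total regret* is $R=E\{\sum_t\gamma^tg_t\}\le\sqrt H\|g\|$. Never interrupting has no loss, so a bound on the loss is of interest only together with a bound on the regret.

The *greedy rule* interrupts whenever $\alpha_t>0$. It has $g_t\le2e_t$, and hence by (2)

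$$\|g\|^2\le4\|e\|^2,\qquad V^{\mu'}(s)\ge V^\mu(s)-2\sqrt H\,\|e\|.\tag{3}$$

For errors bounded by $\varepsilon$, the second inequality gives the familiar loss bound $2\varepsilon H$. Our aim is to remove the factor $\sqrt H$ from (3).

The errors cannot be observed, but their expected change can. By (1), the *Bellman residual* satisfies

$$\bar\rho_t\overset{\text{def}}{=}\hat U_t^{i_t}-E\{r_{t+1}+\gamma\hat U_{t+1}^0\mid\mathcal F_t,i_t\}=e_t^{i_t}-\gamma E\{e_{t+1}^0\mid\mathcal F_t,i_t\}.\tag{4}$$

After each choice the agent obtains a bounded *signal* $\rho_t$ of one of two kinds, with an associated noise level $\sigma_t$.

**(a) From a model.** Given $\mathcal F_t$ and $i_t$, the signal has mean $\bar\rho_t$ and variance $\sigma_t^2$, and is independent of the step actually taken. With an exact one-step model we can take $\rho_t=\bar\rho_t$, so that $\sigma_t=0$.

**(b) From experience.** The signal is the observed temporal difference $\rho_t=\hat U_t^{i_t}-r_{t+1}-\gamma\hat U_{t+1}^0$. Here $\sigma_t^2$ is the variance of $r_{t+1}+\gamma U_{t+1}^0$ given $\mathcal F_t$ and $i_t$. No model is needed, and $\sigma_t=0$ whenever the step is deterministic.

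## 4 Auditing Interruptions

A positive residual means that the estimate promised more than the next step delivers. We let the agent record these shortfalls as a *debt* $D_t$, which the apparent gains of its interruptions pay off. An interruption that would clear the debt is always taken. Any other is taken with odds proportional to the ratio of what it would pay to what would remain owing.

Fix $\lambda\ge1$ and set $D_0=0$. At step $t$, let $B_t=(D_t-\alpha_t)^+$ and interrupt with probability

$$p_t=\frac{\lambda\alpha_t}{\lambda\alpha_t+B_t}\qquad(p_t=0\text{ if }\alpha_t=0).$$

Let $\tilde D_t=B_t$ if the agent interrupts and $\tilde D_t=D_t$ otherwise, and set

$$D_{t+1}=(\tilde D_t+\rho_t)^+.$$

We call the resulting behavior the *audited policy* of $\mu$. Its only additional memory is the debt, which is carried from one option to the next. For $\lambda=1$ there is nothing to tune: an apparent gain $\alpha_t>0$ is taken with probability $\min(1,\alpha_t/D_t)$.

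**Theorem 1 (Audited Interruption)** *Consider an MDP as in Section 1, any set of options, any Markov policy $\mu$ over them, any proposals, and any bounded estimate $\hat Q$. Let $\mu'$ be the audited policy with parameter $\lambda\ge1$ and signals of kind (a) or (b). Fix a start state $s$, take all expectations under $\mu'$ from $s$, and put*

$$K=\|e\|+\sqrt{(1+2\lambda)\|e\|^2+\|\sigma\|^2}.$$

*Then*

1. $V^{\mu'}(s)\ \ge\ V^\mu(s)+E\{\sum_t\gamma^t(\alpha_t-D_t)^+\}-K\ \ge\ V^\mu(s)-K.$

2. $V^{\mu'}(s)\ \ge\ V^\mu(s)+E\{\sup_t\gamma^tA_t^+\}-4K.$

3. $\|g\|^2\ \le\ (4+2/\lambda)\|e\|^2+\|\sigma\|^2/\lambda.$

*In particular, with exact residuals and $\lambda=1$, the loss is at most $(1+\sqrt3)\|e\|$ and $\|g\|^2\le6\|e\|^2$.*

**Proof:** We follow the unobservable quantity $X_t=D_t+e_t^0$. Harmful interruptions raise its expectation, while the rule keeps its mean square small. We show the latter with the potential

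$$\Psi_t=D_t^2+2D_te_t^0=X_t^2-(e_t^0)^2,\qquad\Psi_0=0.$$

*Removing the discount.* For the analysis only, end the process after each step with probability $1-\gamma$, using independent coins. Once the process has ended, for either reason, freeze $D_t$ and set all errors, advantages, apparent gains, signals and noise levels to zero. Let $\mathcal F_t$ include the coins tossed before time $t$. Expected discounted sums now become expected ordinary sums. All variables are bounded at each finite time.

Let $\mathcal G_t$ consist of $\mathcal F_t$, $i_t$ and $\rho_t$. In case (b) it also includes the step actually taken, but in neither case does it include the coin that follows that step. Put $m_t=E\{e_{t+1}^0\mid\mathcal G_t\}$, and define $\xi_t$ by

$$\rho_t+m_t=e_t^{i_t}+\xi_t.\tag{5}$$

In case (a), equation (4) gives $\xi_t=\rho_t-\bar\rho_t$. In case (b), $\xi_t=U_t^{i_t}-r_{t+1}-\gamma U_{t+1}^0$, with $U_{t+1}^0$ evaluated before the coin is tossed. In both cases $\xi_t$ has mean $0$ and variance $\sigma_t^2$ given $\mathcal F_t$ and $i_t$.

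*The change in the potential.* Since $D_{t+1}$ is determined by $\mathcal G_t$,

$$E\{\Psi_{t+1}\mid\mathcal G_t\}=D_{t+1}^2+2D_{t+1}m_t\le(\tilde D_t+\rho_t+m_t)^2.$$

Indeed, the middle expression is $0$ if $\tilde D_t+\rho_t<0$, and otherwise it equals the right-hand side minus $m_t^2$. By (5),

$$E\{\Psi_{t+1}\mid\mathcal F_t,i_t\}\le(\tilde D_t+e_t^{i_t})^2+\sigma_t^2.\tag{6}$$

We bound the square for each choice, omitting the subscript $t$. Without an interruption it is $X^2\le\Psi+e^2$. With an interruption we have $\alpha>0$, so $A=\alpha-e^1+e^0$. If $D\ge\alpha$, then $D=B+\alpha$, and expanding gives

$$(B+e^1)^2-\Psi=-2BA+(e^1)^2+(e^0)^2-(\alpha+e^0)^2\le-2BA+2e^2.$$

If $D<\alpha$, then $B=0$, and the same upper bound holds because $\Psi\ge-e^2$. The probability of interrupting was chosen so that $pB=\lambda(1-p)\alpha$. Averaging (6) over the choice therefore yields

$$E\{\Psi_{t+1}\mid\mathcal F_t\}-\Psi_t\le(1+p_t)e_t^2-2\lambda(1-p_t)\alpha_tA_t+\sigma_t^2.\tag{7}$$

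*The size of the debt.* When $\alpha>0$ we have $|A-\alpha|\le2e$. Hence in all cases $-2\alpha A\le2\alpha(2e-\alpha)\le2e^2$, and the right-hand side of (7) is at most $(1+2\lambda)e_t^2+\sigma_t^2$. Summing up to any bounded stopping time $\tau$ gives

$$E\{X_\tau^2\}\le E\{\Psi_\tau\}+E\{e_\tau^2\}\le(1+2\lambda)\|e\|^2+\|\sigma\|^2=(K-\|e\|)^2.\tag{8}$$

The term $e_\tau^2$ is absorbed because the bound on $E\{\Psi_\tau\}$ involves only times $t<\tau$. Since $D_\tau\le|X_\tau|+e_\tau$, we also have $E\{D_\tau^2\}\le K^2$.

*Part 1.* Write $S_t=(\alpha_t-D_t)^+$. We have $X_{t+1}\ge\tilde D_t+\rho_t+e_{t+1}^0$, so (5) gives

$$E\{X_{t+1}\mid\mathcal F_t,i_t\}\ge\tilde D_t+e_t^{i_t}=X_t-i_tA_t+S_t.$$

For the equality, note that $B_t=D_t-\alpha_t+S_t$, and that $S_t>0$ forces $i_t=1$. Summing, and using (8) and $E\{X_0\}\ge-\|e\|$, we get

$$E\Big\{\sum_{t<n}i_tA_t\Big\}\ge E\Big\{\sum_{t<n}S_t\Big\}+E\{X_0\}-E\{X_n\}\ge E\Big\{\sum_{t<n}S_t\Big\}-K.$$

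Now let $n\to\infty$ and apply (2).

*Part 2.* Let $\tau$ be the first time that $D_t>y$, truncated at $n$, and let $n\to\infty$. The bound $E\{D_\tau^2\}\le K^2$ gives $\Pr\{\sup_tD_t>y\}\le\min(1,K^2/y^2)$. Integrating over $y>0$ gives $E\{\sup_tD_t\}\le2K$. Also,

$$A_t^+\le\alpha_t+2e_t\le S_t+D_t+2e_t,$$

and $2E\{\sup_te_t\}\le2\|e\|\le K$. Thus $E\{\sup_tA_t^+\}\le E\{\sum_tS_t\}+3K$. Given the original trajectory, the coins allow time $t$ to be reached with probability $\gamma^t$. So the left-hand side is at least $E\{\sup_t\gamma^tA_t^+\}$ in the original process. Combining this with Part 1 proves Part 2.

*Part 3.* An interruption has regret at most $2e$, because it requires $\alpha>0$. Not interrupting has regret $A^+$, and

$$(A^+)^2\le4e^2+2\alpha A.$$

For $\alpha=0$ this holds because $A\le2e$. For $\alpha>0$ it holds because $A^2-2\alpha A\le(A-\alpha)^2\le4e^2$. Consequently

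$$E\{g_t^2\mid\mathcal F_t\}\le4e_t^2+2(1-p_t)\alpha_tA_t.$$

Adding $\lambda$ times this inequality to (7) cancels the terms in $\alpha_tA_t$:

$$\lambda E\{g_t^2\mid\mathcal F_t\}+E\{\Psi_{t+1}\mid\mathcal F_t\}-\Psi_t\le(4\lambda+2)e_t^2+\sigma_t^2.$$

Take expectations, sum over $t<n$, use $-\Psi_n\le e_n^2$, and let $n\to\infty$. ◇

The original interruption theorem, for the MDPs of Section 1, is the case of zero error. Take $\hat Q=Q^\mu$ with exact residuals, and propose $\mu(s_t,\cdot)$ at the histories selected for interruption. Then $D_t=0$ throughout, $K=0$, and $\mu'$ is the interrupted policy of Sutton et al. (1999). At an interrupted history,

$$\alpha_t=(1-\beta(h_t))\big(V^\mu(s_t)-Q^\mu(h_t,o_t)\big)>0.$$

Part 1 therefore gives $V^{\mu'}(s)\ge V^\mu(s)$, with strict inequality if such a history has positive probability. Part 2 extends the strict inequality to inexact values: it holds whenever the best single discounted advantage encountered exceeds $4K$ on average.

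The parameter $\lambda$ allows the model to be consulted only occasionally.

**Corollary** *In the setting of Theorem 1, suppose $|\hat Q-Q^\mu|\le\varepsilon$. With exact residuals and $\lambda=1$, the loss is at most $3\varepsilon\sqrt H$ and $R\le\sqrt6\,\varepsilon H$. For each $1\le q\le H$, there is an audited policy that computes the exact residual with probability $q/H$ per step and has loss at most $4\varepsilon H/\sqrt q$ and $R\le4\varepsilon H$. Neither policy uses the value of $\varepsilon$.*

**Proof:** The first claim follows from $\|e\|\le\varepsilon\sqrt H$. For the second, take $\lambda=H/q$, and independently at each step let $\rho_t=\lambda\bar\rho_t$ with probability $1/\lambda$ and $\rho_t=0$ otherwise. By (4), $|\bar\rho_t|\le2\varepsilon$, so $\|\sigma\|^2\le4\lambda\varepsilon^2H$. Theorem 1 then gives $K\le(1+\sqrt7)\varepsilon\sqrt{\lambda H}$ and $\|g\|^2\le10\varepsilon^2H$. ◇

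As an application, take finitely many actions and policies $\pi_j$, with action values known to within $\varepsilon$ and $\gamma<1$. Let the options be "take action $a$, then follow $\pi_j$ forever," and let both $\mu$ and the proposals pick the option with the highest estimate. The greedy rule is then the generalized policy improvement of Barreto et al. (2017), whose guarantee relative to the best $\pi_j$ has the error term $2\varepsilon/(1-\gamma)$. Since $V^\mu\ge\max_jV^{\pi_j}-2\varepsilon$, the audited policy with exact residuals has the error term $2\varepsilon+3\varepsilon/\sqrt{1-\gamma}$, with the same order of regret as the greedy rule.

The ingredients of the rule have precedents. The closest is the work of Li, Lin, Ren and Wierman (2023), who use temporal-difference errors to decide how far to trust predicted optimal values. They obtain asymptotic performance ratios for Lipschitz costs and a baseline satisfying a Wasserstein stability condition. Running budgets appear in model predictive control (Pannek & Worthmann, 2011) and in conservative bandits (Wu et al., 2016). The debt is a virtual queue with a quadratic potential (Neely, 2010), and choosing probabilities to cancel a cross term is the device behind approachability and regret matching (Blackwell, 1956; Hart & Mas-Colell, 2000). Foster and Rakhlin (2020) convert squared prediction errors into regret by randomizing, and Even-Dar et al. (2008) study the combination of small regret with a much smaller loss against a default. What we add is the rule above and the correction $2D_te_t^0$ to the potential, which allows residuals to stand in for advantages that are never observed.

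## 5 Limits of Auditing

We next show that the corollary has the right order, even in comparison with much better informed rules. A *switching rule* is given $\gamma$, $H$, the options, $\mu$, $\hat Q$ and all state-transition probabilities. It observes its own trajectory, and it may *query* the expected reward of any state–action pair, visited or not. It may use unlimited computation, memory and randomization in deciding when to interrupt. The proposal is always $\mu(s_t,\cdot)$.

The rule is not told $\varepsilon=\sup|\hat Q-Q^\mu|$, where the supremum is over histories that can occur. This restriction is necessary. A rule that knows $\varepsilon$ can interrupt exactly when $\alpha_t>2\varepsilon$, which gives no loss and $R\le4\varepsilon H$.[2]

**Theorem 2 (Lower Bound)** *Let $C\ge1$ and $q\ge1$, let $H\ge3600\,C\sqrt q$ be an integer, and let $1-1/H\le\gamma\le1$. Suppose that on every finite problem with discount rate $\gamma$ and episodes of at most $H$ steps, a switching rule makes at most $q$ queries in expectation and has $R\le C\varepsilon H$. Then on some such problem, with $\varepsilon>0$, its loss is at least*

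$$10^{-5}\,\frac{\varepsilon H}{C\sqrt q}.$$

**Proof:** We construct two families of problems that $q$ queries cannot reliably tell apart. In the first, low regret requires many interruptions. In the second, those interruptions are harmful.

*The problems.* Let $\eta>0$ be small and let $J$ be a large integer. Put

$$c=49C\eta,\qquad \ell=\lceil1176\,C\sqrt q\rceil,\qquad n=\Big\lfloor\frac{H}{3600\,C\sqrt q}\Big\rfloor,\qquad\kappa=\sum_{k=1}^{\ell}\gamma^k.$$

Since $\gamma^t\ge1/3$ for $t\le H$, we have $\kappa\ge\ell/3$. A problem is specified by a table $z\in\{-1,1\}^J$, whose average entry we denote by $\bar z$.

There are two actions, *wait* and *go*. From the start state, both lead with reward $0$ to a waiting state. In a waiting state, *wait* pays $0$ and leads to another waiting state. The action *go* pays $c$ and begins a trip through $\ell$ corridor states, which ends in a waiting state. Each corridor state carries a freshly drawn uniform label $y\in\{1,\dots,J\}$. There both actions move forward and pay $\pm1$ with mean $\eta z_y$.

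The state records the numbers of waits and trips. The episode ends after $\lceil H/2\rceil$ waits in waiting states or after $n$ completed trips, whichever comes first. Its length is at most $1+\lceil H/2\rceil+n(\ell+1)$, which is at most $H$ because $n(\ell+1)\le H/3$.

There is a single option. It takes *go* on its first step and *wait* thereafter, and it never terminates. An interruption restarts it, so trips occur only through interruptions. The estimate $\hat Q$ is $c$ for the option newly started in a waiting state, and $0$ otherwise.

In a waiting state, the true values of restarting and continuing are $c+\kappa\eta\bar z$ and $0$. In a corridor state the two values are equal and at most $\eta+\kappa\eta|\bar z|$ in magnitude, and in the last corridor state they are $\pm\eta$. Thus the advantage is zero outside the waiting states, and

$$A=c+\kappa\eta\bar z\ \text{ in waiting states},\qquad \eta\le\varepsilon\le\eta+\kappa\eta|\bar z|.$$

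*The two families.* Under $P_0$ the entries of $z$ are independent with mean $0$. Under $P_1$ they are independent with mean $-b$, where

$$b=\frac{2c}{\kappa\eta}\le\frac{294\,C}{\ell}\le\frac1{4\sqrt q}.$$

Call a table *typical* for a family if $\bar z$ is within $1/\kappa$ of its mean. Below, $o(1)$ refers to the limit $\eta\to0$, $J\to\infty$, with $H$, $C$, $q$ and $\gamma$ fixed. In each family the table is typical with probability $1-o(1)$. For typical tables, in waiting states,

$$P_0:\quad A\ge48C\eta,\ \ \varepsilon\le2\eta;\qquad\qquad P_1:\quad A\le-48C\eta,\ \ \varepsilon\le100C\eta.$$

Let $F$ be the event that the episode ends by using up its waits. For a table typical for $P_0$, each wait has regret $A$, so

$$\tfrac13\cdot\tfrac H2\cdot48C\eta\cdot\Pr\{F\mid z\}\le R\le2C\eta H.$$

Hence $\Pr\{F\mid z\}\le1/4$, and $P_0(F)\le1/4+o(1)$.

*Comparing the families.* Replace the corridor rewards actually received by fair random signs, leaving the answers to queries unchanged. For each table, the likelihood ratio of the original run to the modified run lies between $(1-\eta)^H$ and $(1+\eta)^H$. Probabilities therefore change by $o(1)$, and the expected number of queries is at most $q+o(1)$.

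In the modified experiment, the record of the run depends on $z$ only through the answers to queries. The first query involving a given label reveals a fresh entry of $z$. The relative entropy of that entry under $P_0$ with respect to $P_1$ is $-\frac12\ln(1-b^2)\le b^2$. All other queries, observations and decisions have the same conditional distributions in the two families. By the chain rule, the relative entropy between the two records is at most $qb^2+o(1)\le1/16+o(1)$. Pinsker's inequality bounds their total variation distance by $\sqrt{1/32}+o(1)$. Returning to the original experiment, we obtain

$$P_1(F)\le0.43+o(1).$$

For small $\eta$ and large $J$, there is therefore a table typical for $P_1$ with $\Pr\{F\mid z\}\le1/2$. Outside $F$, the rule interrupts in $n$ waiting states. No advantage in this problem is positive, so by (2) the loss is at least

$$\tfrac12\cdot\tfrac n3\cdot48C\eta\ \ge\ 0.08\,n\varepsilon\ \ge\ \frac{0.08\,\varepsilon H}{7200\,C\sqrt q}\ \ge\ 10^{-5}\frac{\varepsilon H}{C\sqrt q}.\qquad ◇$$

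In these problems an exact residual costs one query, and the proof uses its hypotheses only on these problems. Theorem 2 thus matches the corollary, for all large $H$ and all $1\le q\le H$. Among rules that are not told $\varepsilon$ and have total regret $O(\varepsilon H)$, the best worst-case loss with $q$ residuals is $\Theta(\varepsilon H/\sqrt q)$. One residual per step gives $\Theta(\varepsilon\sqrt H)$. With no queries and noisy rewards, the order $\varepsilon H$ of the greedy rule cannot be improved.

## 6 Illustration

A chain shows the effect of auditing in closed form. After a start state there are $T$ states in a row, with $\gamma=1$ and $H=T+1$. Both actions move forward, and we use the single option of Section 5. The action *wait* pays $0$. The action *go* pays $c>0$ in a *genuine* state and $-c$ in a *false* one. The estimate treats every state as genuine, so the error $e_t$ is $0$ in genuine states and $2c$ in false ones. The chain is deterministic, so signals from experience are exact. We take $\lambda=1$.

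If every state is genuine, the debt stays at zero and the audited policy collects the full gain $Tc$, as the greedy rule does.

If every state is false, the greedy rule loses $Tc$. For the audited policy, the debt after $k\ge1$ interruptions is $(k+1)c$. For every $k\ge0$, the next state is therefore interrupted with probability $1/(k+1)$. Each step raises the expectation of $k(k+1)$ by exactly $2$, so at the end $E\{k(k+1)\}=2T$ and the loss is at most $c\sqrt{2T}$. For $T=10{,}000$, a loss of $10{,}000c$ is reduced to less than $142c$.

The policy also recovers. Suppose the $T$ false states are followed by any number of genuine ones. When the debt is $jc$, the policy passes up at most $j-1$ genuine states on average before taking one and reducing the debt by $c$. In all it passes up at most $E\{k(k+1)/2\}=T$ of them on average.

The same chains show why margins are not enough. Consider any rule that interrupts with a probability $\phi(\alpha_t)$ depending only on the apparent gain. This includes margins, softened thresholds, and fixed mixtures of the greedy rule with $\mu$. Let $\phi$ be tuned with knowledge of $H$ and of a bound $\varepsilon$ on the root-mean-square error. Suppose it guarantees $R\le C\varepsilon H$, where $C\ge1$ and $H\ge64C^2$, and take $c=4C\varepsilon$. The genuine chain has $R=Tc\,(1-\phi(c))$, which forces $\phi(c)\ge1/2$. A false chain of length $\lfloor H/(64C^2)\rfloor$ has $\|e\|^2\le\varepsilon^2H$, and on it the rule loses at least $\varepsilon H/(64C)$. The audited policy loses at most $3\varepsilon\sqrt H$ on that chain, knowing neither $\varepsilon$ nor $H$.

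## 7 Closing

An agent that keeps account of the residuals of its estimates can go on re-evaluating its options at every step. It retains the greedy rule's regret bound up to a small constant. With exact residuals, its worst-case loss grows only with the square root of the horizon, and no rule with that order of regret can do better by more than a constant without information about the error.

These are guarantees in expectation, and the errors and advantages in them are those met on the agent's own trajectories. They do not say that auditing beats the greedy rule in every problem, or that it finds the best possible switching policy. We have not tried to optimize the constants.

## Footnotes

[1] The proof of Theorem 1 uses the finiteness of $H$ only through (2). The theorem also holds for $\gamma=1$ without a finite horizon if rewards are nonpositive and $Q^\mu$ is bounded, as in many minimum-time tasks. In that case $U_n^0\le0$, so the left-hand side of (2) is at least the upper limit of the expected partial sums on the right, which is all the proof needs.

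[2] Knowing only a bound $\bar\varepsilon$ on the root-mean-square error does not avoid the lower bound, if error, regret and loss are averaged over an unknown start distribution. In the proof of Theorem 2 take $\bar\varepsilon=2\eta$. Under $P_1$, begin in the start state with probability $(50C)^{-2}$, and otherwise end at once. Typical tables of both families then have $\|e\|^2\le\bar\varepsilon^2H$. The same argument shows that a rule with $R\le C\bar\varepsilon H$ has loss $\Omega(\bar\varepsilon H/(C^2\sqrt q))$ on some problem.

## References

Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H. & Silver, D. (2017). Successor features for transfer in reinforcement learning. In *NIPS 30*.

Bertsekas, D. P. & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1–8.

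Even-Dar, E., Kearns, M., Mansour, Y. & Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning*, 72, 21–37.

Foster, D. J. & Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *Proceedings of the 37th International Conference on Machine Learning*.

Harb, J., Bacon, P.-L., Klissarov, M. & Precup, D. (2018). When waiting is not an option: Learning options with a deliberation cost. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence*.

Hart, S. & Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 1127–1150.

Hussing, M., Kearns, M., Roth, A., Sengupta, S. & Sorrell, J. (2024). Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739.

Kaelbling, L. P. (1993). Hierarchical learning in stochastic domains: Preliminary results. In *Proceedings of the Tenth International Conference on Machine Learning* (167–173).

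Kakade, S. & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of the 19th International Conference on Machine Learning*.

Li, T., Lin, Y., Ren, S. & Wierman, A. (2023). Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions. In *NeurIPS 36*. Corrected version: arXiv:2307.10524.

Liu, B. & Jing, Y. (2026). On semi-Markov suboptimality in hierarchical reinforcement learning. arXiv:2610.05338.

Mann, T. A., Mankowitz, D. J. & Mannor, S. (2014). Time-regularized interrupting options. In *Proceedings of the 31st International Conference on Machine Learning* (1350–1358).

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Pannek, J. & Worthmann, K. (2011). Stability and performance guarantees for MPC algorithms without terminal constraints. arXiv:1109.6153.

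Sutton, R. S., Singh, S., Precup, D. & Ravindran, B. (1999). Improved switching among temporally abstract actions. In *NIPS 11*. MIT Press.

Thakoor, S., Rowland, M., Borsa, D., Dabney, W., Munos, R. & Barreto, A. (2022). Generalised policy improvement with geometric policy composition. In *Proceedings of the 39th International Conference on Machine Learning*.

Wu, Y., Shariff, R., Lattimore, T. & Szepesvári, C. (2016). Conservative bandits. In *Proceedings of the 33rd International Conference on Machine Learning* (1254–1262).
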